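# Exact Rank Bounds for the Algebraic Computation of a Canonical Polyadic Decomposition, in Large Dimensions and at Maximal Rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal T\in\mathbb K^{I_1\times I_2\times I_3}$ be given by

$$\mathcal T=\sum_{r=1}^R a_r\otimes b_r\otimes c_r,\tag{1}$$

with linearly independent $c_1,\dots,c_R$ and nonzero $u_r=a_r\otimes b_r$. For $K\ge2$, let $\Phi^{(K)}$ be the symmetric $K$-linear mapping for which $\Phi^{(K)}(X,\dots,X)$ lists the products of a $2\times2$ minor of $X$ with $K-2$ entries of $X$. Consider the condition

$(\mathsf U_K)$: the tensors $\Phi^{(K)}(u_{s_1},\dots,u_{s_K})$, with $s_1\le\dots\le s_K$ not all equal, are linearly independent.

Under $(\mathsf U_K)$, (1) is the unique Canonical Polyadic Decomposition (CPD) of $\mathcal T$, and a null space computation followed by an Eigenvalue Decomposition (EVD) recovers it [1, 2, 3]. We study when the condition holds. Binomial coefficients are written $C_n^k$.

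Contributions:

- If $I_1$ and $I_2$ exceed an absolute constant, then $(\mathsf U_2)$ holds generically **if and only if** $C_R^2\le C_{I_1}^2C_{I_2}^2$ (Theorem 1). There is no error term and no restriction on the ratio $I_1/I_2$. In this range $(\mathsf U_K)$ holds for every $K\ge2$. This is the main result.
- For the same dimensions, the counting bound remains exact if only some of the generic matrices $u_r$ have rank 1 (Corollary 1).
- For $K\ge\min(I_1,I_2)$ and arbitrary factors, $(\mathsf U_K)$ is equivalent to uniqueness over $\mathbb C$ together with a transversality condition (Theorem 2).
- For all $I_1,I_2\ge3$, all $K\ge2$ and the maximal identifiable rank $R=(I_1-1)(I_2-1)$, $(\mathsf U_K)$ holds generically if and only if $C_{I_1-1}^KC_{I_2-1}^K\le R$ (Theorem 3).

**Preceding work.** De Lathauwer introduced $(\mathsf U_3)$ in [1], checked it on a random $3\times7\times12$ example, and suggested larger $K$. Domanov and De Lathauwer [3] developed the general case and found suitable values of $K$ numerically for small formats. A related method is studied in [7].

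The bound of Theorem 1 was asserted in [2]. Johnston, Lovitz and Vijayaraghavan [4] gave a counterexample to a lemma on which that proof depends, and established $(\mathsf U_2)$ for $R\le\frac14(I_1-1)(I_2-1)$. Dastidar, Weicht and Wein [5] reached $R\le\frac12(I_1-1)(I_2-2)$. They conjectured that the counting bound, which is about $I_1I_2/\sqrt2$, is the exact threshold [5, Conjecture 6.1]. We prove this for all sufficiently large $I_1,I_2$. Generic subspaces that contain no rank-1 matrix are treated for large $K$ in [6].

The proof of Theorem 1 borrows several ideas. Lemma 1 is a variant of the stationarity lemma of Blomenhofer and Casarotti [8], which goes back to Ådlandsvik and Nenashev. Colliding points and splitting the target space are as in the Horace method [9]. Counting dimensions by rank strata follows Hochster and Laksov [10]. Reserving a flexible part to correct an approximate solution is the absorption principle of [11].

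## 2 Bilinear mapping

**Theorem 1** *There is an absolute constant $n_0$ such that, for all $I_1,I_2\ge n_0$, all $R$ and generic $a_r,b_r$, the tensors $\Phi^{(2)}(u_r,u_{r'})$, $r<r'$, span a space of dimension*
$$\min\big(C_R^2,\ C_{I_1}^2C_{I_2}^2\big).$$

**Corollary 1** *Let $I_1,I_2\ge n_0$ and $0\le s\le R$. Let $u_1,\dots,u_s$ be generic rank-1 matrices and $u_{s+1},\dots,u_R$ generic matrices. The tensors $\Phi^{(2)}(u_r,u_{r'})$, with $r<r'$ or $r=r'>s$, are linearly independent if and only if $C_{R+1}^2-s\le C_{I_1}^2C_{I_2}^2$.*

It suffices to work over $\mathbb C$. Call the two dimensions $m\ge n$, and put $A=\mathbb C^m$, $B=\mathbb C^n$. Up to scaling and repeated entries, $\Phi^{(2)}$ is
$$\Phi(a\otimes b,\,a'\otimes b')=(a\wedge a')\otimes(b\wedge b')\ \in\ E:=\Lambda^2A\otimes\Lambda^2B .$$
We write $(a\otimes b)\wedge b'=a\otimes(b\wedge b')$.

A *point* is a tensor $a\otimes b$. A *box* $X\otimes Y$ is the set of points formed from a basis of $X$ and a basis of $Y$. Points outside boxes are *single*. All configurations below are parametrized by vectors ranging over vector spaces, and a lower bound on a rank is an open condition. Such a bound may therefore be checked at a specialization or in a limit, and different bounds may be checked at different specializations.

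The plan is to let a small fraction of the points collide into boxes. This removes of the order of $m^2n$ tensors. We prove maximal rank for the remaining ones up to a smaller error, and then use the directions of collision to restore the removed tensors exactly.

Fix the constants
$$\delta(x)=\frac1{400x^3},\quad \kappa=1000,\quad\gamma=\delta(\kappa),\quad h=\frac{200}{\gamma},\quad k=\frac h\gamma,\quad \nu=\frac{1000k^2}{\delta(k)^2}.$$
In Sections 2 and 4, $n$ is sufficiently large in terms of these. Write
$$n=n_1+s_0\kappa\quad(\kappa\le n_1<2\kappa),\qquad m=m_0+Nk\quad(1000\nu\le m_0<1000\nu+k).$$
Put $M=s_0\kappa/4$ and $m_s=m_0+sk$. Fix independent planes $B_1,\dots,B_M\subset B$, each with a basis, and let $\omega_i$ be the wedge product of the basis of $B_i$.

A *configuration at stage $s$* consists of $R$ points of $\mathbb C^{m_s}\otimes B$: boxes $A_i\otimes B_i$ with $\dim A_i=sh$, $1\le i\le M$, and single points. It also carries *test spaces* $\Theta_i$. Each $\Theta_i$ is either $\Lambda^2A_i'$ or $A_i\wedge A_i'$, where $A_i'$ is spanned by $\lambda_ish$ further vectors and $\lambda_i\in\{0,\dots,200\}$. The *list* of the configuration consists of

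- $\Phi(u,u')$, for all pairs of distinct points that are not in a common box;
- $(x\wedge x')\otimes\omega_i$, for the natural basis vectors $x\wedge x'$ of $\Lambda^2A_i\oplus\Theta_i$.

With $\ell(x)=C_{2x}^2-C_x^2=x^2+C_x^2$, the length of the list minus the dimension of the target is
$$D_s(R)=C_R^2-M\ell(sh)+\sum_i\dim\Theta_i-C_{m_s}^2C_n^2.\tag{2}$$

**Proposition 1** *For any choice of test types and of the $\lambda_i$, the list of a generic configuration at stage $N$ is independent if $D_N(R)\le-3m^2n/k$, and spans $E$ if $D_N(R)\ge3m^2n/k$.*

This is proved in Sections 3 and 4.

*Proof of Theorem 1.* Put $\Delta=\dim E-C_R^2$. By deleting or adding points, we may assume that $R$ is one of the two integers next to the sign change of $\Delta$, so that $|\Delta|\le mn$. Let $d=Nh$ and $\ell=\ell(d)$. Since $Md^2\ge0.24\gamma^2m^2n$, we have $mn+3m^2n/k\le0.1Md^2$. Proposition 1 thus gives
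$$\text{independence if }\sum\dim\Theta_i\le1.3Md^2,\qquad\text{spanning if }\sum\dim\Theta_i\ge1.7Md^2.\tag{3}$$

Take generic points at stage $N$. Let $W$ be the span of the list without tests, and let $Q=W^\perp\subset E^*$. By (3), $\dim Q=M\ell+\Delta$. Every $q\in Q$ defines skew forms $q_i(x,x')=q((x\wedge x')\otimes\omega_i)$ on $A$, and $A_i$ is isotropic for $q_i$.

*Opening the boxes.* Let $x_1,\dots,x_d$ be the basis of $A_i$, let $Z_i=(z_1,\dots,z_d)\in A^d$ be generic, and put $T_i=A_i+\langle Z_i\rangle$. Choose pairwise nonproportional $\beta_1,\dots,\beta_{2d}\in B_i$, and replace box $i$ by the points
$$x_j\otimes \beta_j,\qquad(x_j+\varepsilon z_j)\otimes \beta_{d+j},\qquad1\le j\le d.$$
For $\varepsilon\ne0$, the values of $\Phi$ on pairs of these points span $\Lambda^2T_i\otimes\omega_i$. For $\varepsilon=0$, the points are a basis of $A_i\otimes B_i$. Hence the dimension in the theorem is at least $\dim(W+\sum_i\Lambda^2T_i\otimes\omega_i)$. It remains to show that, for generic $Z_1,\dots,Z_M$,
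$$\dim\{q\in Q:\ T_i\text{ is isotropic for }q_i\text{ for all }i\}\le\max(\Delta,0).\tag{4}$$

*Conditions imposed by one box.* Fix $q$, and put $r_i=\operatorname{rank}q_i$ and $j_i=\dim(A_i\cap\ker q_i)$. Let $\chi_i$ be the codimension in $A^d$ of the set of $Z_i$ for which $T_i$ is isotropic.

The vectors $z_j$ must be $q_i$-orthogonal to $A_i$, which gives $d(d-j_i)$ conditions. On this orthogonal space $q_i$ has rank $2v=r_i-2(d-j_i)$. There, the isotropic $d$-tuples whose span has dimension $w\le\min(v,d)$ modulo the radical have codimension
$$2vd-\big(w(2v-w)-C_w^2+wd\big)=(2v-w)(d-w)+C_w^2 .$$
This is at least $C_d^2$ if $v\ge d$. It is always at least $d\min(v,d)/10$, as one sees by separating the cases $w\le d/2$ and $w>d/2$. Therefore
$$\chi_i\ge\frac d{40}\min(r_i,4d),\qquad\text{and}\qquad\chi_i\ge\ell-dj_i\ \text{ if }r_i\ge4d.\tag{5}$$

Partition $Q\setminus\{0\}$ into strata $\Sigma$ on which all $r_i,j_i$ are constant. By counting dimensions in the incidence variety of pairs $(q,Z)$, (4) follows if every stratum satisfies $\dim\Sigma-\sum_i\chi_i\le\max(\Delta,0)$. Let $S_0=\{i:r_i<4d\}$ and $M_0=\lceil M/10^4\rceil$.

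*Case $|S_0|\ge M_0$.* Let $S$ consist of $M_0$ indices with the smallest $r_i$, and let $r<4d$ be the largest of these ranks. Use the tests $\Lambda^2A_i'$ with $\lambda_i=200$, for $i\in S$. By (3), the restriction $Q\to\bigoplus_{i\in S}\Theta_i^*$ is injective. Skew forms of rank at most $r$ on $\mathbb C^{200d}$ form a variety of dimension at most $200dr$. By (5),
$$\dim\Sigma\le200M_0dr\le(M-M_0)\frac{dr}{40}\le\sum_i\chi_i .$$

*Case $|S_0|<M_0$.* Let $S_1$ consist of $\lceil M/4\rceil$ indices outside $S_0$ with the largest $j_i$. Use the tests $\Lambda^2A_i'$ with $\lambda_i=7$ on $S_0$, and $A_i\wedge A_i'$ with $\lambda_i=5$ on $S_1$. By (3), $Q\to\bigoplus_i\Theta_i^*$ is surjective.

For $i\in S_0$, having rank below $4d$ on $A_i'$ has codimension at least $C_{3d}^2\ge\ell$. For $i\in S_1$, the $d\times5d$ matrix of $q_i$ on $A_i\times A_i'$ has rank at most $d-j_i$, which has codimension at least $4dj_i$. Hence
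$$\operatorname{codim}_Q\Sigma\ge|S_0|\ell+4d\sum_{i\in S_1}j_i\ge|S_0|\ell+d\sum_{i\notin S_0}j_i .$$
With (5) this gives $\dim\Sigma-\sum_i\chi_i\le\Delta$. ∎

*Proof of Corollary 1.* Necessity is a count. For sufficiency, let $R^*$ be maximal with $C_{R^*}^2\le\dim E$. By adding generic matrices we may assume $R\ge R^*-1$.

First take all $u_r$ to be generic points. By Theorem 1, the tensors $\Phi(u_r,u_{r'})$, $r<r'$, are independent, and the quotient $V$ of $E$ by their span has dimension at least $R-s$. Let $E_r$ be the image of $\Phi(u_r,A\otimes B)$ in $V$.

The spaces $\Phi(u_r,A\otimes B)$ span $E$. Indeed, we may specialize the points to include bases of spaces $X_j\otimes e_j$, where $(e_j)$ is a basis of $B$, $\dim X_j=\lceil m/2\rceil$, and $X_j+X_l=A$ for $j\ne l$.

By symmetry, the dimension of a sum of $j$ of the $E_r$ depends only on $j$, and it is concave in $j$. It is therefore at least $\min(j,\dim V)$. Rado's theorem [12] says that subspaces have independent representatives if any $j$ of them span at least $j$ dimensions. So there are $z_r$, $r>s$, with the $\Phi(u_r,z_r)$ independent in $V$. Replace $u_r$ by $u_r+\varepsilon z_r$ for $r>s$. Then $\Phi(u_r+\varepsilon z_r,u_r+\varepsilon z_r)/2\varepsilon$ tends to $\Phi(u_r,z_r)$, and the limit family is independent. ∎

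## 3 Sums of generic subspaces

Let $L_b\subset F$ be subspaces of dimension $t$ that depend rationally on a vector $b$, and put $f=\dim F$. We call the family *expanding* if every subspace $F_0\subset F$ satisfies
$$\frac{\dim F_0}{f}\ge y+\frac{y(1-y)}6,\qquad\text{where } yt=\dim(L_b\cap F_0)\text{ for generic }b.\tag{6}$$
In particular, the $L_b$ span $F$.

**Lemma 1** *Let $(L_b)$ be expanding and let $\pi:F\otimes X\to V$ be linear. Suppose that $\pi$ is injective on $F\otimes X_1$ and surjective on $F\otimes X_2$, for subspaces of $X$ with*
$$f\dim X_1\ge\tfrac{23}{24}\dim V,\qquad f\dim X_2\le\tfrac{25}{24}\dim V.$$
*For generic $(a_r,b_r)$, the space $V_R=\sum_{r\le R}\pi(L_{b_r}\otimes a_r)$ has dimension $Rt$ if $Rt\le\dim V-t^2$, and equals $V$ if $Rt\ge\dim V+t^2$.*

The hypothesis on $\pi$ holds for $V=(F\otimes X)/W$ whenever $W$ is *thin*, by which we mean that $W\subset F\otimes X_0$ with $\dim X_0\le\dim X/25$. Take for $X_1$ a complement of $X_0$, and $X_2=X$.

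*Proof.* The increments $t_j=\dim V_{j+1}-\dim V_j$ are nonincreasing, and $t_j=0$ implies $V_j=V$. It suffices to show that no value strictly between $0$ and $t$ is repeated, because the increments smaller than $t$ then add up to less than $t^2$.

Suppose $t_j=t_{j+1}=(1-y)t$ with $0<y<1$. For generic $u=(a,b)$ and $u_r=(a_r,b_r)$, consider
$$Y(u;u_1,\dots,u_j)=\{l\in L_b:\pi(l\otimes a)\in V_j\}.$$
Both this space and $Y(u;u_2,\dots,u_{j+1})$ lie in $Y(u;u_1,\dots,u_{j+1})$, and all three have dimension $yt$. Replacing the $u_r$ one at a time shows that the space depends only on $u$. Call it $Y(u)$.

Let $V_*$ be the span of the spaces $\pi(Y(u)\otimes a)$ for generic $u$. It lies in a generic $V_j$. Hence $\{l\in L_b:\pi(l\otimes a)\in V_*+V_i\}=Y(u)$ for $0\le i\le j$, and so $\dim V_j=\dim V_*+j(1-y)t$. Since $\dim V_j\le jt$,
$$\dim V_*\le y\dim V_j\le y\dim V.\tag{7}$$

For generic $a$, the space $\{v\in F:\pi(v\otimes a)\in V_*\}$ has dimension $\phi f$ with $\phi\ge y+y(1-y)/6$. We may take $X_1,X_2$ to be spanned by generic vectors. Then
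$$\dim V_*\ge\tfrac{23}{24}\phi\dim V,\qquad\dim(V/V_*)\le\tfrac{25}{24}(1-\phi)\dim V.$$
If $y\le\frac12$, then $\phi\ge\frac{13}{12}y$, and the first inequality contradicts (7). If $y>\frac12$, then $1-\phi\le\frac{11}{12}(1-y)$, and the second does. ∎

In the next two lemmas, $P$ and $B$ are spaces of arbitrary dimensions $k$ and $n$. The space $U\subset P\otimes B$ is spanned by $t$ points, consisting of generic single points and boxes $X_i\otimes B_i$ with generic $X_i$ and independent $B_i$.

**Lemma 2** *(a) Let $k\ge1000$, $\delta(k)n\ge1$ and $0.7\le t/kn\le0.72$. If $\dim X_i\le k/10$ and $\dim B_i\le\delta(k)n$ for all $i$, then the spaces $U\wedge b\subset P\otimes\Lambda^2B$ have dimension $t$ and form an expanding family.*

*(b) For $n\ge2$, the family $b\wedge B\subset\Lambda^2B$ is expanding.*

*Proof.* (a) A violation of (6) is a subspace $F_0$ of a given dimension such that, for all $b$, the $t$ generators of $U\wedge b$ have at most a given rank modulo $F_0$. This is a closed condition on the points and $F_0$. Grassmannians are complete, so one good $U$ suffices.

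Choose a basis $e_1,\dots,e_n$ adapted to the $B_i$, and take $U=\bigoplus_jP_j\otimes e_j$. Here $p_j=\dim P_j$ is $\lfloor t/n\rfloor$ or $\lceil t/n\rceil$, and $P_j$ is generic subject to $P_j\supset X_i$ if $e_j\in B_i$. Then $0.69\le p_j/k\le0.73$, and $P_j+P_l=P$ for $j\ne l$. Moreover, every subspace $Q\subset P$ satisfies
$$\dim(Q+P_l)=\min(k,\dim Q+p_l)\quad\text{for all but at most }k^2\delta(k)n\text{ indices }l.\tag{8}$$
Otherwise there would be more than $k^2$ exceptional indices, no two in the same $B_i$. Their spaces $P_l$ are jointly generic and each would satisfy a proper closed condition, whereas $Q$ has fewer than $k^2$ parameters. In particular $\bigcap_jP_j=0$, which gives $\dim(U\wedge b)=t$.

The diagonal torus of $B$ preserves $U$. If some $F_0$ violates (6), then by the Borel fixed point theorem so does one of the form $F_0=\bigoplus_{j<l}F_{jl}\otimes(e_j\wedge e_l)$. For this $F_0$, the vector $b=\sum e_j$ is generic. Thus $yt$ is the dimension of
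$$Y=\Big\{(v_j)\in\prod_jP_j:\ v_j-v_l\in F_{jl}\text{ for all }j<l\Big\}.$$
Let $Q_j$ be the projection of $Y$ to $P_j$. Put
$$y_j=\frac{\dim Q_j}{p_j},\qquad\tilde y=\frac1n\sum y_j,\qquad\bar y=\frac1t\sum\dim Q_j,\qquad\xi=\tilde y(1-\tilde y).$$

*Sums of two projections.* Let $j\ne l$ and $y_j\le y_l$, and suppose that (8) holds for $Q_j$ and $l$. Then $\dim(Q_j+Q_l)\ge\dim Q_l+\min(k-p_l,\dim Q_j)$. According to which term attains the minimum, $\dim(Q_j+Q_l)/k$ exceeds $(y_j+y_l)/2$ by at least $0.27(1-y_j)$ or by at least $0.19(y_j+y_l)$. In both cases
$$\frac{\dim(Q_j+Q_l)}k\ge\frac{y_j+y_l}2+\frac{y_j(1-y_l)+y_l(1-y_j)}8.\tag{9}$$

An exception requires $0<y_j<1$, and hence $y_j(1-y_j)\ge1/2k$. By concavity $\sum_jy_j(1-y_j)\le n\xi$, so there are at most $2kn\xi$ such $j$. Thus (9) fails for at most $n^2\xi/200$ pairs, each time by at most $2$. Also $\sum_{j\ne l}y_j(1-y_l)\ge n(n-1)\xi$. It follows that the average of the left side of (9) over all pairs is at least $\tilde y+\xi/5$.

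The weights $np_j/t$ have mean $1$ and differ from $1$ by at most $2/k$. Hence $|\bar y-\tilde y|\le\frac2k\min(\tilde y,1-\tilde y)\le4\xi/k$, and the average is at least $\bar y+\bar y(1-\bar y)/6$.

*From the projections to $Y$.* The annihilator $Y^\perp\subset\bigoplus_jQ_j^*$ has dimension $(\bar y-y)t$ and meets each $Q_j^*$ in zero. For fixed $j$, the spaces $Y^\perp\cap(Q_j^*\oplus Q_l^*)$, $l\neq j$, are therefore independent. Their dimensions $d_{jl}$ satisfy $\sum_{j<l}d_{jl}\le n(\bar y-y)t/2$. Since $\dim F_{jl}\ge\dim(Q_j+Q_l)-d_{jl}$, we obtain
$$\frac{\dim F_0}{kC_n^2}\ge\bar y+\frac{\bar y(1-\bar y)}6-\frac34(\bar y-y)\ge y+\frac{y(1-y)}6 .$$

(b) As above, we may take $F_0$ invariant under upper triangular matrices, and then $b=e_n$ is generic. Put $w=y(n-1)$. Then $F_0$ contains $e_i\wedge e_n$ for $i\le w$, and hence $e_i\wedge B$ for $i\le w$. Its relative codimension is at most $C_{n-w}^2/C_n^2\le(1-y)(1-y/2)$. ∎

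**Lemma 3** *(a) Let $t\le0.8kn$, and let $B'\subset B$ have dimension at most $n/10$ and meet $\bigoplus B_i$ in zero. Then the points of a generic $U$ are independent modulo $P\otimes B'$. Consequently $U\otimes B'\to P\otimes(\Lambda^2B/\Lambda^2B')$ is injective.*

*(b) If the spaces $B_i\subset B$ are independent and the spaces $Y_i\subset Y$ meet pairwise in zero, then the sum $\sum_i(B_i\wedge B)\otimes Y_i$ is direct.*

*Proof.* (a) Take a complement $B''\supset\bigoplus B_i$ of $B'$, and specialize the points to distinct elements of a product basis of $P\otimes B''$.

(b) In a basis adapted to the $B_i$, each $e_j\wedge e_l$ lies in at most two of the coordinate subspaces $B_i\wedge B$. ∎

## 4 Blockwise construction

We return to the constants of Section 2. Let $\dim P=k$, $F=P\otimes\Lambda^2B$, $f=\dim F$ and $\rho=(C_n^2)^{1/2}$. A *block* is a family of $t$ points of $P\otimes B$, with $|t-\rho k|\le n/10$, that consists of boxes $X_i\otimes B_i$ with $\dim X_i=h$, $1\le i\le M$, and single points. We write $U$ for its span.

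For blocks, the error $t^2\approx k^2n^2/2$ in Lemma 1 is too large. The next lemma reduces it to $n^2$.

**Lemma 4** *Let $\dim A'=m'\ge m_0$, and let $A_0\subset A'$ have dimension at most $m'/50$. A generic block has the following property for every subspace $W\subset F\otimes A_0$. For generic $(a_r,b_r)$, the space*
$$W+\sum_{r\le R'}(U\wedge b_r)\otimes a_r$$
*has dimension $\dim W+R't$ if this number is at most $fm'-n^2$, and equals $F\otimes A'$ if this number is at least $fm'+n^2$.*

*Proof.* By monotonicity in $R'$, we may assume $|\dim W+R't-fm'|\le2n^2$. Failure is a closed condition on the block and $W$, and $W$ ranges over a Grassmannian. So it suffices to find one block that works for all $W$.

Let $g=\lfloor\delta(k)n\rfloor$. Choose a subspace $B_0$ of dimension $g$ and a vector $\beta$, such that $B_0$, $\langle\beta\rangle$ and the planes $B_i$ are independent. Specialize $g$ single points of the block to a box $p\otimes B_0$, and keep the block generic otherwise. Lemma 2(a) still applies.

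Put $U^+=U+\langle p\otimes\beta\rangle$, $F_0=p\otimes\Lambda^2B_0$ and $f_0=C_g^2$. By Lemma 3(a) with $B'=B_0+\langle\beta\rangle$, we have $U^+=(p\otimes B_0)\oplus U_c$, where $\dim U_c=t-g+1$ and $U_c\cap(P\otimes B_0)=0$. Hence
$$U^+\wedge B_0=F_0\oplus(U_c\wedge B_0),\qquad\dim(U^+\wedge B_0)=gt-f_0.$$
For $0\ne b\in B_0$, the space $U\wedge(b+\varepsilon\beta)$ tends to $U^+\wedge b$ as $\varepsilon\to0$. We may thus use $(U^+\wedge b_r)\otimes a_r$, with $b_r\in B_0$, for the first $\nu g$ summands. There are enough summands, since $R'\ge m'n/2$.

Choose $X\subset A'$ of dimension $\nu$ with $X\cap A_0=0$. Let half of these $\nu g$ points be bases of spaces $Y_j\otimes e_j$, where $(e_j)$ is a basis of $B_0$ and the $Y_j\subset X$ are pairwise complementary of dimension $\nu/2$. The sum of their summands contains $F_0\otimes X$.

Let the other half be $(x_r+\varepsilon\alpha_r)\otimes b_r$, with generic $x_r\in X$, $\alpha_r\in A'$ and $b_r\in B_0$. For $\varepsilon\ne0$, subtracting elements of $F_0\otimes X$ shows that the sum contains the $\nu g/2$ spaces
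$$p\otimes(b_r\wedge B_0)\otimes\alpha_r.\tag{10}$$
At $\varepsilon=0$, the $\nu g$ points are a basis of $X\otimes B_0$. So the generic dimension is at least that of the sum of the spaces (10) and
$$W'=W+(U^+\wedge B_0)\otimes X+\sum_{r>\nu g}(U\wedge b_r)\otimes a_r .$$
The space $W'$ does not depend on the parameters in (10).

Choose $X_1,X_2\subset A'$ of dimensions $0.98\nu$ and $1.02\nu$, each meeting $A_0\oplus X$ in zero. The spaces $W\oplus((U^+\wedge B_0)\otimes X)\oplus(F_0\otimes X_i)$ are thin, and $\nu f_0/100\ge t^2+2n^2$. Apply Lemma 1 to these two spaces. For $V=(F\otimes A')/W'$ we find that $F_0\otimes X_1\to V$ is injective, that $F_0\otimes X_2\to V$ is surjective, and that
$$\dim V=\nu f_0+(fm'-\dim W-R't)\in[0.99\,\nu f_0,\ 1.01\,\nu f_0].$$

Lemma 1 therefore applies once more, to $F_0\otimes A'\to V$ and the family of Lemma 2(b). The dimensions of the spaces (10) add up to $\nu f_0$, and the error is now $(g-1)^2\le n^2$. ∎

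**Lemma 5** *For a generic block, the values of $\Phi$ on $U\times U$ span $\Lambda^2P\otimes\Lambda^2B$.*

*Proof.* Put $\tau=\lceil\kappa(C_k^2)^{1/2}\rceil$. We prove the following by induction on $s$. If $\dim B'=n_1+s\kappa$, then the values of $\Phi$ span $\Lambda^2P\otimes\Lambda^2B'$ for a generic family of $s\tau+4\kappa k$ points of $P\otimes B'$ that includes $s\kappa/4$ boxes of size $h\times2$. Here both factors of each box vary freely.

The case $s=s_0$ gives the lemma. Indeed, $M$ generic planes are independent, and
$$s_0\tau+4\kappa k\le n\,\frac{k-1/2}{\sqrt2}+\frac n\kappa+4\kappa k\le\rho k-\frac n{10}.$$

For $s=0$, the points span $P\otimes B'$. For $s\ge1$, write $B'=B_*\oplus B''$ with $\dim B_*=\kappa$, and put $n''=\dim B''$. Place $\tau$ points, including $\kappa/4$ boxes, generically in $P\otimes B_*$, and call their span $U_*$. By induction, the pairs of other points generate the quotient $\Lambda^2P\otimes\Lambda^2(B'/B_*)$. It remains to generate $\Lambda^2P\otimes(B_*\wedge B')$ from pairs with a member in $U_*$. For this we may specialize the other points.

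We use Lemmas 2 and 3 with the two tensor factors interchanged. By Lemma 2(a), the spaces $U_*\wedge a\subset\Lambda^2P\otimes B_*$, $a\in P$, form an expanding family, so they span that space. Letting $\kappa k$ single points be a basis of $P\otimes B_*$ thus gives $\Lambda^2P\otimes\Lambda^2B_*$.

At least $(s+2)\tau$ points remain. Place them in $P\otimes B''$, with the planes of their boxes generic in a subspace of dimension $\lfloor n''/25\rfloor$. A box $X_i\otimes B_i$ contributes $(U_*\wedge X_i)\otimes B_i$, which has dimension $2h\tau$ by Lemma 3(a).

These contributions are independent. To check this, distribute the $X_i$ evenly over $1/\gamma$ independent subspaces of dimension $h$. The planes that belong to two of these subspaces have total dimension at most $\gamma n''+4\le\lfloor n''/25\rfloor$. So Lemma 3(b) shows that $\sum_i(X_i\wedge P)\otimes B_i$ is direct.

The boxes therefore contribute a thin subspace of $(\Lambda^2P\otimes B_*)\otimes B''$, with $\tau$ dimensions per point. Since $(s+2)\tau^2\ge\kappa C_k^2n''+\tau^2$, Lemma 1 shows that the single points fill the rest. ∎

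**Lemma 6** *Let $|t-\rho k|\le n/10$ and $G=D_{s+1}(R+t)-D_s(R)$. If $G\le-n^2$ and the generic list at stage $s$ with $R$ points is independent, then so is the generic list at stage $s+1$ with $R+t$ points. If $G\ge n^2$, the same implication holds for spanning.*

*Proof.* Write $\mathbb C^{m_{s+1}}=A'\oplus P$, and keep all old vectors in $A'$. The new vectors are $h$ basis vectors of each $A_i$, $\lambda_ih$ basis vectors of each $A_i'$, and the first factors of the new single points. The projections of the new points to $P\otimes B$ form a generic block $U$.

The old list lies in $\Lambda^2A'\otimes\Lambda^2B$. It suffices to show that, at some specialization, the new tensors are independent in, or span, the quotient
$$\bar E=(\Lambda^2P\otimes\Lambda^2B)\oplus(F\otimes A').$$
Choose $A_0=S\oplus S'\subset A'$ with $\dim S=4k$ and $\dim S'=402sh$, so that $\dim A_0\le m_s/50$. Take each new vector $x=x^P+x^S$ generic in $P\oplus S$. Take the old parts of the spaces $A_i\oplus A_i'$ generic in $S'$, so that they meet pairwise in zero.

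Lemma 3(a) gives the following fact.

$(*)$ For each $i$, the following elements of $F$ are together independent: the $u\wedge e$, with $u$ a point of the block outside box $i$ and $e$ a basis vector of $B_i$, and the $x^P\otimes\omega_i$, with $x$ a new vector of $A_i\oplus A_i'$. For a single point $x^P\otimes b$, the elements $u\wedge b$, with $u$ another point of the block, are independent.

*Two new vectors.* The component of $\Phi(x\otimes b,x'\otimes b')$ in $F\otimes A'$ is
$$\big(x^P\otimes(b\wedge b')\big)\otimes x'^S+\big(x'^P\otimes(b'\wedge b)\big)\otimes x^S .$$
A relation in $\bar E$ among the tensors of this kind thus gives $\sum_xv_x\otimes x^S=0$ with $v_x\in P\otimes(B_x\wedge B)$. Here $B_x=B_i$ if $x$ belongs to $A_i\oplus A_i'$, and $B_x=\langle b\rangle$ for a single point $x\otimes b$.

The sum $\sum_x(B_x\wedge B)\otimes x^S$ is generically direct. To see this, specialize the second factors of the single points to basis vectors of a complement of $\bigoplus B_i$, using each at most $2k$ times, and apply Lemma 3(b). Hence every $v_x$ is zero, and by $(*)$ the relation is trivial.

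So these tensors are independent. By Lemma 5 they span the first summand of $\bar E$ modulo the second. The quotient of $\bar E$ by them is therefore $(F\otimes A')/W_1$, for a subspace $W_1\subset F\otimes S$.

*A new vector and an old vector of some $A_i\oplus A_i'$.* By $(*)$ and Lemma 3(b), these tensors are independent. They span a subspace $W_2\subset F\otimes S'$.

*A new point and an old single point $a_r\otimes b_r$.* These tensors give the $R'=R-2Msh$ spaces $(U\wedge b_r)\otimes a_r$.

With $W=W_1\oplus W_2$ we have $G=\dim W+R't-fm_s$, and Lemma 4 finishes the proof. ∎

*Proof of Proposition 1.* Let $\sigma=-1$ for independence and $\sigma=1$ for spanning. At stage $0$, the property holds with $R_0=0$ and $R_0=m_0n$ points, respectively. We choose the block sizes $t=R_{s+1}-R_s$ one at a time.

Write $R_s=\rho m_s+\sigma\mu_s$ and $t=\rho k+\sigma\theta$, so that $\mu_{s+1}=\mu_s+\theta$. By (2), the number $G$ in Lemma 6 satisfies
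$$\sigma G=\rho m_s\theta+t\mu_s+\eta,\qquad|\eta|\le kn(n+m_s).\tag{11}$$
Indeed, $|C_t^2-\rho^2C_k^2|\le kn^2$, and the box and test terms change by at most $M(200h)^2(s+1)\le knm_s$.

Among the values $|\theta|\le n/10$ for which $t$ is an integer, choose the least one with $\sigma G\ge n^2$. We claim that it exists and that
$$-4(n+m_s)\le\mu_s\le m_0n+4(n+m_s).\tag{12}$$
The bounds hold for $s=0$. Assume them for $s$. The largest $\theta$ gives $\sigma G\ge n^2m_s/15-5kn(n+m_s)\ge n^2$, so the choice is possible. By (11), the chosen $\theta$ is nonpositive if $\mu_s\ge3(n+m_s)$, and positive if $\mu_s\le-3(n+m_s)$. Since $|\theta|\le n/10$, (12) persists. By Lemma 6, the required property holds at every stage.

If the chosen $\theta$ is not the smallest in its range, minimality gives $|G|\le n^2+m_{s+1}n\le2mn$. If it is the smallest, (11) and (12) force $m_s\le20km_0$. There are boundedly many steps of the latter kind, and each has $|G|=O(n^2)$. Also $D_0(R_0)=O(n^2)$. Hence
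$$|D_N(R_N)|\le2mnN+O(n^2)\le3m^2n/k.$$
Finally, $D_N$ is increasing in $R$. Deleting single points preserves independence, and adding them preserves spanning. ∎

## 5 Mappings of higher order

The results of this section hold without a largeness assumption. They use only classical tools. We again call the dimensions $m\ge n\ge2$.

If the $u_r$ are dependent, $(\mathsf U_K)$ fails. Otherwise, let $\mathcal J\subset\mathbb C[x_1,\dots,x_R]$ be generated by the $2\times2$ minors of $X=\sum x_ru_r$, and put $H(K)=\dim(\mathbb C[x]/\mathcal J)_K$. The entries of $\Phi^{(K)}(X,\dots,X)$ span $\mathcal J_K$. They contain no pure power $x_r^K$, and the coefficients of the other monomials are nonzero multiples of the tensors in $(\mathsf U_K)$. Thus $H(K)\ge R$, and
$$(\mathsf U_K)\iff H(K)=R\iff\mathcal J_K\text{ is spanned by all monomials other than the }x_r^K.\tag{13}$$
In particular, $(\mathsf U_K)$ implies $(\mathsf U_{K+1})$.

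**Theorem 2** *Let $K\ge\min(I_1,I_2)\ge2$. Then $(\mathsf U_K)$ holds if and only if, over $\mathbb C$,*

*(i) $\sum x_ru_r$ has rank at most 1 only when at most one $x_r$ is nonzero, and*

*(ii) for each $r$, the span of $u_1,\dots,u_R$ meets $a_r\otimes B+A\otimes b_r$ only in the multiples of $u_r$.*

Condition (i) is the necessary and sufficient uniqueness condition of Jiang and Sidiropoulos [13].

*Proof.* Let $U$ be the span of the $u_r$, and let $\mathcal S=\mathbb P^{m-1}\times\mathbb P^{n-1}$ be the Segre variety, of dimension $D=m+n-2$. Conditions (i) and (ii) say that the $u_r$ are independent and that the scheme $Z=\mathcal S\cap\mathbb PU$ consists of these $R$ reduced points. This follows from the last statement in (13).

For the converse we use a Koszul complex argument, as in Lazard's bound for projective space [14]. Consider the Koszul complex with $\Lambda^jU^\perp\otimes\mathcal O_{\mathcal S}(K-j)$ in degree $-j$. Its cohomology sheaves are supported on the finite set $Z$. Its hypercohomology in degree $0$ is therefore $H^0(\mathcal O_Z(K))$, of dimension $R$.

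In the spectral sequence $E_1^{-j,i}=\Lambda^jU^\perp\otimes H^i(\mathcal O_{\mathcal S}(K-j))$, we have $\dim E_2^{0,0}=H(K)$. By the Künneth formula, a term with $i>0$ is nonzero only if $i=D$ and $K-j\le-m$. A later differential into position $(0,0)$ would have to come from $j=D+1$, which requires $K\le n-1$. So $E_2^{0,0}$ survives, and $H(K)\le R$. ∎

**Theorem 3** *Let $I_1,I_2\ge3$, $K\ge2$ and $R=(I_1-1)(I_2-1)$. Then $(\mathsf U_K)$ holds generically if and only if $C_{I_1-1}^KC_{I_2-1}^K\le R$.*

*Proof.* The variety $\mathcal S$ has codimension $R$. A general $\mathbb P^R$ meets it in a reduced finite set $\Gamma$, with Hilbert function $H_\Gamma$. We use two classical facts.

- The coordinate ring of $\mathcal S$ is Cohen–Macaulay, with Hilbert series $\sum_jC_{m-1}^jC_{n-1}^jz^j/(1-z)^{m+n-1}$ [15]. Hence the minors generate the ideal of $\Gamma$ in $\mathbb P^R$, and $H_\Gamma(K)-H_\Gamma(K-1)=C_{m-1}^KC_{n-1}^K$.
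- By the uniform position principle [16, Chapter III], any $j$ points of $\Gamma$ have Hilbert function $\min(j,H_\Gamma)$.

Since $\Gamma$ spans $\mathbb P^R$, generic points $u_1,\dots,u_R$ may be taken to be points of such a $\Gamma$. They span a hyperplane of $\mathbb P^R$ that contains no other point of $\Gamma$. The ring $\mathbb C[x]/\mathcal J$ is the coordinate ring of $\Gamma$ modulo the equation of this hyperplane. The multiples of that equation are determined by their values at the other $|\Gamma|-R$ points. Thus
$$H(K)=H_\Gamma(K)-\min\big(H_\Gamma(K-1),\,|\Gamma|-R\big)=\max\big(C_{m-1}^KC_{n-1}^K,\ R-|\Gamma|+H_\Gamma(K)\big).$$
The second entry of the maximum is at most $R$, and $H(K)\ge R$. Now apply (13). ∎

*Example 1.* Let $3\le I_1\le I_2$. The trilinear mapping of [1] reaches $R=(I_1-1)(I_2-1)$ exactly when $I_1=3$ or $(I_1,I_2)$ is one of $(4,4)$, $(4,5)$, $(4,6)$, $(5,5)$. For $3\times7\times12$ tensors the bilinear mapping fails, since $C_2^2C_6^2=15>12$.

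*Remark 1.* By Theorem 3, the order $\min(I_1,I_2)$ in Theorem 2 cannot be lowered when $n\ge3$ and $C_{m-1}^{n-1}>(m-1)(n-1)$.

*Remark 2.* The constant $n_0$ that comes out of the proof of Theorem 1 is very large, and formats with $\min(I_1,I_2)<n_0$ are not covered by that theorem. For $3\le K<\min(I_1,I_2)$, we do not determine the largest admissible $R$ when the inequality in Theorem 3 fails.
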